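# Minimal Points, Recurrent Traps, and Sharp Relaxations of Convergence Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric minimal point theorem of Bao, Mordukhovich and Soubeyran requires the steps of every decreasing sequence to tend to zero. We show that, with its other hypotheses unchanged, this need only be required of sequences that are uniformly separated or recurrent. For complete, regular, Hausdorff quasimetric spaces and second countable parameter spaces, a Baire category condition can replace the requirement on recurrent sequences, and it yields points minimal up to indifference in both variables. For preorders on a complete metric space we determine the weakest sufficient condition on decreasing sequences among those stable under subsequences and vanishing perturbations. It is countable compact closure for arbitrary preorders, and compact closure for Borel preorders with $G_\delta$ level sets. If the Borel assumption is omitted, the answer on $[0,1]$ is independent of ZFC. We apply the results to a class of nonclosed variable preferences on separable Banach spaces.

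*2020 Mathematics Subject Classification.* 49J53, 06A06, 54E52, 03E35.

*Key words and phrases.* Minimal points, quasimetric spaces, recurrence, Baire category, variable ordering structures, variational principles.

## 1. Introduction and motivation

Minimal point theorems are a standard route to vector and set-valued versions of the Ekeland variational principle. They usually make two demands on decreasing sequences: these must have lower bounds, and their steps must tend to zero. The second demand appears in the theorem of Dancs, Hegedüs and Medvegyev [7]. Under the name *convergence monotonicity*, it is the first hypothesis of the main theorem of Bao, Mordukhovich and Soubeyran [1, Theorem 3.1], which concerns preordered subsets of the product of a quasimetric space and a set of parameters.

Later extensions keep the same mechanism. Bao and Théra [3] relax the assumptions on lower bounds and limits, but either retain convergence monotonicity or postulate a sequence of level sets whose radii tend to zero. Hamel and Zălinescu [10, Theorem 3.7] assume that all decreasing sequences are Cauchy, which is equivalent to convergence monotonicity. The main fixed point theorems of Kamburova [11] use orbits along which the values of a mapping contract.

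An agent may, however, keep improving while moving between distant positions. This happens already for lexicographic preferences in the plane. The authors of [1] ask what kind of minimality survives without convergence monotonicity. We keep their assumption on lower bounds and answer as follows.

- In the full setting of [1, Theorem 3.1], the same conclusion holds if convergence monotonicity is required only of separated and of recurrent sequences (Theorem 3.1).
- In a complete, regular, Hausdorff quasimetric space, the absence of separated decreasing sequences makes the closures of the projected level sets stabilize at a compact metrizable set. For second countable parameter spaces, a category condition then gives minimality up to indifference in both variables (Theorems 4.1 and 4.3).
- For nonparametric problems in complete metric spaces, we find exactly which asymptotic conditions, in the sense of Definition 5.1, can replace convergence monotonicity (Theorems 5.2 and 5.3).

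Section 2 fixes the terminology, and Sections 3–5 prove these results in turn. Section 6 derives a variational principle for variable preferences. Section 7 comments on the scope of the results.

## 2. Basic definitions and preliminary facts

As in [1], a *quasimetric* on $X$ is a function $q:X\times X\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality. We put $\hat q:=\min\{q,1\}$ and use the following terms.

- $x_k\to x$ means $q(x_k,x)\to0$. This is convergence in the first countable topology with base $\{y\mid q(y,x)<\varepsilon\}$, to which all topological notions refer.
- $\{x_k\}$ is *Cauchy* if $\sup_{n\ge m}q(x_m,x_n)\to0$ as $m\to\infty$.
- $X$ is *complete* if Cauchy sequences converge, *Hausdorff* if limits are unique, and *regular* if every point has a base of closed neighborhoods.

Complete metric spaces and the Sorgenfrey line have all three properties.

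Throughout, $Z$ is a nonempty set, $\Xi\subset X\times Z$ carries a preorder $\preceq$, and $\pi:\Xi\to X$ is the projection. We abbreviate $q(\pi w,\pi u)$ to $q(w,u)$, and likewise for $\hat q$. Put
$$L(w):=\{u\in\Xi\mid u\preceq w\},\qquad L_X(w):=\pi(L(w)).$$
A starting point $w_0$ is fixed, and $\mathcal L:=L(w_0)$. A *decreasing sequence* always means a sequence in $\mathcal L$ with $w_{k+1}\preceq w_k$. Its metric properties are those of its projection. When $Z$ is a singleton, we call the problem *nonparametric* and identify $w$ with $\pi w$.

**Definition 2.1** (kinds of minimality). A point $\bar w\in\Xi$ is *minimal* if $L(\bar w)=\{\bar w\}$, *partially minimal* if $L_X(\bar w)=\{\pi\bar w\}$, and *minimal up to indifference* if $\bar w\preceq w$ for all $w\in L(\bar w)$.

The first and third notions coincide for partial orders. Theorem 3.1 of [1] gives a partially minimal point in $\mathcal L$ under these assumptions:

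**(A1)** *Convergence monotonicity:* $q(w_k,w_{k+1})\to0$ for every decreasing sequence.

**(A2)** *Limiting monotonicity:* every decreasing Cauchy sequence has a lower bound in $\mathcal L$.

**(A3)** *Hausdorff monotonicity:* if $\{w_k\}$ is decreasing, $u\preceq w$, $q(w_k,u)\to0$ and $q(w_k,w)\to0$, then $\pi u=\pi w$.

The lower bound in (A2) need not be a limit of the sequence.

**Definition 2.2** (separated and recurrent sequences). A sequence $\{x_k\}$ is *separated* if $\inf_{m<n}q(x_m,x_n)>0$. It is *recurrent* if $\liminf_{n\to\infty}q(x_k,x_n)=0$ for every $k$.

**Definition 2.3** (recurrent traps). A point $t\in\mathcal L$ is a *recurrent trap* if
$$\inf_{u\preceq v}q(w,u)=0\quad\text{whenever } v\preceq w\preceq t. \tag{2.1}$$

Thus a process that has passed below $t$ can always come back arbitrarily close to any position it has visited below $t$.

We call $D\subset\mathcal L$ a *lower set* if $L(w)\subset D$ for all $w\in D$. The next lemma collects two standard arguments.

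**Lemma 2.4** (lower bounds and stabilization). *Assume that* (A2) *holds and no decreasing sequence is separated.*

(i) *Every decreasing sequence has a Cauchy subsequence and a lower bound.*

(ii) *Let $D_1,D_2,\dots$ be lower sets. Below every point of $\mathcal L$ there is $v$ such that, for each $n$, either $L(v)\subset D_n$ or $L(v)\cap D_n=\emptyset$.*

*Proof.* (i) Color a pair $m<n$ according to whether $q(w_m,w_n)<1/j$. No subsequence is separated, so Ramsey's theorem gives infinite sets $N_1\supset N_2\supset\cdots$ such that this inequality holds for all pairs in $N_j$. A diagonal subsequence is Cauchy. Its lower bound from (A2) bounds the whole sequence.

(ii) Start from the given point $v_0$. Choose $v_n\in L(v_{n-1})\cap D_n$ if this set is nonempty, and put $v_n:=v_{n-1}$ otherwise. Any lower bound of $\{v_n\}$ has the required property. $\square$

## 3. Parametric minimal point theorem via recurrence

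The process in [1] always makes an almost longest improving move. Ours has two phases. It first makes moves that are as irreversible as possible, which leads to a recurrent trap. It then alternates the moves of [1] with returns to earlier positions. The first phase is an exhaustion argument of Brezis–Browder type [6], and its outcome is analogous to Birkhoff's recurrence theorem [4].

**Theorem 3.1** (parametric minimal point theorem). *Let $(X,q)$ be any quasimetric space, let $Z$ be any nonempty set, and let $\Xi\subset X\times Z$ be preordered. Given $w_0\in\Xi$, consider the conditions:*

**(B1)** Nonseparation: *no decreasing sequence is separated.*

**(B2)** Recurrent monotonicity: *$q(w_k,w_{k+1})\to0$ for every recurrent decreasing sequence.*

*Then the following assertions hold.*

(i) *Under* (B1) *and* (A2), *there is a recurrent trap below every point of $\mathcal L$.*

(ii) *Under* (B1), (B2), (A2) *and* (A3), *there is a partially minimal point $\bar w=(\bar x,\bar z)\in\mathcal L$. It is a lower bound of a decreasing sequence that starts at $w_0$ and whose projection converges to $\bar x$. If $(\bar x,z)\preceq(\bar x,\bar z)$ implies $z=\bar z$, then $\bar w$ is minimal.*

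*Proof.* (i) For $t\in\mathcal L$ define
$$e(t):=\sup_{v\preceq w\preceq t}\ \inf_{u\preceq v}\hat q(w,u)\in[0,1].$$
Then $e(t')\le e(t)$ for $t'\preceq t$, and $t$ is a recurrent trap exactly when $e(t)=0$. Starting from any $t_0\in\mathcal L$, choose inductively
$$t_k\preceq w_k\preceq t_{k-1}\quad\text{with}\quad \inf_{u\preceq t_k}\hat q(w_k,u)\ge\tfrac12e(t_{k-1}),\qquad k\ge1.$$
The numbers $e(t_k)$ decrease to some $\eta\ge0$. For $n>m\ge1$ we have $w_n\preceq t_m$, so $q(w_m,w_n)\ge\eta/2$. Hence $\eta=0$ by (B1). Lemma 2.4 gives a lower bound $t$ of $\{t_k\}$, and $e(t)=0$.

(ii) Let $t$ be a recurrent trap and put $r(w):=\sup_{u\preceq w}\hat q(w,u)$. Fix a map $\sigma$ of the positive integers into themselves that satisfies $\sigma(k)\le k$ and takes every value infinitely often. Set $u_1:=t$ and choose
$$u_{2k}\preceq u_{2k-1}\quad\text{with}\quad q(u_{2k-1},u_{2k})\ge\tfrac12r(u_{2k-1}), \tag{3.1}$$
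$$u_{2k+1}\preceq u_{2k}\quad\text{with}\quad q(u_{\sigma(k)},u_{2k+1})<1/k. \tag{3.2}$$
The second choice is possible by (2.1), because $u_{2k}\preceq u_{\sigma(k)}\preceq t$.

By (3.2), the decreasing sequence $\{u_k\}$ is recurrent. Thus (B2) and (3.1) give $r(u_{2k-1})\to0$. Let $\bar w$ be a lower bound of $\{u_k\}$. Every $u\preceq\bar w$, including $\bar w$ itself, satisfies
$$\hat q(u_{2k-1},u)\le r(u_{2k-1})\to0.$$
By (A3), $\pi u=\pi\bar w$. So $\bar w$ is partially minimal, and $w_0,u_1,u_3,\dots$ is the required sequence. The last assertion follows at once. $\square$

**Remark 3.2** (on the assumptions of Theorem 3.1).

(i) Conditions (B1) and (B2) together say precisely that (A1) holds for separated and for recurrent sequences. Hence the theorem contains [1, Theorem 3.1] and [10, Theorem 3.7]. Its proof does not use the triangle inequality.

(ii) Consider a partial order on a metric space for which the limit of a convergent decreasing sequence is a lower bound of it. Each term of a recurrent decreasing sequence is then a lower bound, so the sequence is constant and (B2) holds. The theorem therefore also contains the known existence result for such orders on compact metric spaces; cf. Kukushkin [14].

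(iii) Under (A1), it suffices to have lower bounds for sequences with $r(w_k)\to0$; see [3, Theorem 4.5]. This is not enough under (B1) and (B2). To see this, order the reals $x_k=(-1)^k(1+1/k)$ by $x_n\preceq x_m$ for $n\ge m$.

The next corollary verifies (B2) without closedness and with no restriction on the parameters.

**Corollary 3.3** (minimal points under a $G_\delta$ no-return condition). *Let $X$ be a complete metric space, and assume* (B1) *and* (A2). *Suppose that some antisymmetric $G_\delta$ relation $G\subset X\times X$ contains $(\pi u,\pi w)$ whenever $u\preceq w$ in $\mathcal L$. Then the conclusions of Theorem* 3.1(ii) *hold.*

*Proof.* Condition (A3) is automatic. Let $\{x_k\}$ be the projection of a recurrent decreasing sequence, and let $P$ be its closure. Every nonempty open subset of $P$ contains $x_k$ for infinitely many $k$. Hence the pairs $(x_n,x_m)$ with $n>m$, all of which lie in $G$, are dense in $P\times P$.

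By Baire's theorem, the trace of $G\cap G^{-1}$ is dense in $P\times P$. It lies in the diagonal, so $P$ is a singleton. This proves (B2). $\square$

**Example 3.4** (the relaxation is strict). Order $X=[0,1]^2$ lexicographically and start at $(1,1)$. The graph of the order is the union of an open and a closed set, and Corollary 3.3 applies. Condition (A1) fails along $\big(1/k,(1+(-1)^k)/2\big)$. As is well known, this order has nonclosed level sets and admits no strictly monotone real function.

**Example 3.5** (condition (B2) cannot be dropped). In the Cantor space $C:=\prod_{n\ge1}\{0,\dots,2^n\}$, consider the $\sigma$-compact set
$$S:=\Big\{x\in C\ \Big|\ \sum_n2^{-n}x(n)<\infty\Big\}.$$
We use a variant of eventual domination: $x\preceq y$ if $x=y$, or if $x,y\in S$ and $x(n)>y(n)$ for all large $n$. This is a partial order, and both its graph and its strict part are $F_\sigma$.

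Given $y_1,y_2,\ldots\in S$, choose $N_1<N_2<\cdots$ with $\sum_{n\ge N_i}2^{-n}y_i(n)\le2^{-i}$, and put
$$h(n):=1+\sum_{i:\,N_i\le n}y_i(n).$$
Then $\sum_n2^{-n}h(n)\le2$, so $h(n)\le2^n$ for large $n$. The point $x(n):=\min\{h(n),2^n\}$ belongs to $S$ and lies strictly below every $y_i$. For any starting point in $S$, therefore, (B1), (A2) and (A3) hold, but $\mathcal L$ has no minimal point.

**Example 3.6** (condition (B1) cannot be dropped). Let $X=\{x_0,x_1,\dots\}$, with the metric $d(x_0,x_k)=2-1/k$ and $d(x_j,x_k)=1$ for distinct $j,k\ge1$. Put $x_n\preceq x_m$ for $n\ge m$. Then (B2), (A2) and (A3) hold, and there is no minimal point.

Here $X$ is complete and bounded, and $\sup_{x\preceq\bar x}d(x_0,x)=2>d(x_0,\bar x)$ for every $\bar x$. So the weak substitute for minimality proposed in [1, Proposition 3.5] also fails without further assumptions.

## 4. Minimal points via compactness and category

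We now dispense with (B2). The closest earlier ways of avoiding (A1) are these.

- Wallace [18] uses compactness and closed level sets. Sterna-Karwat [17] treats nonclosed orders on compact sets when they are generated by a fixed convex cone.
- Brezis and Browder [6] and Qiu [16] obtain minimal points from a strictly monotone real function.
- Kanovei's linearization dichotomy [12] implies that a preorder with $G_\delta$ graph on a Polish space has no strictly monotone sequence of length $\omega_1$. The corresponding special case of Corollary 4.4 can therefore also be deduced from his work.

Our first step is related to Kuratowski's extension of Cantor's intersection theorem [15]. The lack of symmetry calls for a separate compactness argument.

**Theorem 4.1** (compact limit set). *Let $X$ be complete, Hausdorff and regular, and assume* (B1) *and* (A2). *Below every point of $\mathcal L$ there is $v$ such that the set*
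$$P:=\operatorname{cl}L_X(w)$$
*is the same for all $w\preceq v$. This set is compact and metrizable, and it is the closure of the projection of a decreasing sequence.*

*Proof.* Take a recurrent trap $t$ below the given point and set $w_1:=t$. Having chosen $w_1,\dots,w_k$, put
$$\rho_k:=\sup_{u\preceq w_k}\min_{1\le i\le k}\hat q(w_i,u),$$
and choose $w_{k+1}\preceq w_k$ with $\min_{1\le i\le k}\hat q(w_i,w_{k+1})\ge\rho_k/2$. The numbers $\rho_k$ are nonincreasing, and (B1) forces $\rho_k\to0$.

Let $v$ be a lower bound of $\{w_k\}$. Put $a_k:=\pi w_k$, $A:=\{a_k\mid k\ge1\}$ and $P:=\operatorname{cl}A$. Every $u\preceq v$ satisfies $\inf_iq(a_i,\pi u)=0$, so $L_X(v)\subset P$.

Suppose that $\{c_j\}$ is either the projection of a decreasing sequence or an arbitrary sequence in $A$. Then each of its subsequences has a convergent subsequence. This follows from Lemma 2.4 and completeness, since a sequence in $A$ has a subsequence that is constant or is a subsequence of $\{a_k\}$. For such $\{c_j\}$ we have
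$$\big[b_j\to y,\ \ q(b_j,c_j)\to0\big]\ \Longrightarrow\ c_j\to y. \tag{4.1}$$
Indeed, by the triangle inequality, any subsequential limit of $\{c_j\}$ is one of $\{b_j\}$, and so equals $y$.

Now fix $w\preceq v$ and $y\in P$, and choose indices with $a_{i_j}\to y$. Set $u_0:=w$. Since $u_{j-1}\preceq w_{i_j}\preceq t$, property (2.1) allows us to choose inductively $u_j\preceq u_{j-1}$ with $q(w_{i_j},u_j)<1/j$. By (4.1), $\pi u_j\to y$. Thus $\operatorname{cl}L_X(w)=P$.

It remains to prove that $P$ is compact and metrizable. Put
$$A_{m,i}:=\{a\in A\mid q(a_i,a)<1/m\},\qquad P_{m,i}:=\operatorname{cl}A_{m,i}.$$
If $\rho_k<1/m$, then $A_{m,1},\dots,A_{m,k}$ cover $A$, and their closures cover $P$.

We claim that if $m_j\to\infty$ and $a_{i_j}\to y$, then every neighborhood $V$ of $y$ contains $P_{m_j,i_j}$ for large $j$. By regularity, we may take $V$ closed. If the claim failed, we could choose $c_j\in A_{m_j,i_j}\setminus V$ along a subsequence, contrary to (4.1).

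Given a sequence $\{y_m\}\subset P$, pick $i_m$ with $y_m\in P_{m,i_m}$. A subsequence of $\{a_{i_m}\}$ converges in $P$, and by the claim so does the corresponding subsequence of $\{y_m\}$. Hence $P$ is sequentially compact.

If $y_m\equiv y$, the triangle inequality gives $q(a_{i_m},y)\le1/m$. By the claim, every neighborhood of $y$ then contains a set $P_{m,i}$ that contains $y$. These sets thus form a countable network, so $P$ is Lindelöf and hence compact. A compact Hausdorff space with a countable network is metrizable [8, Theorems 3.1.19 and 4.2.8]. $\square$

**Corollary 4.2** (decisions that remain available). *In the setting of Theorem* 4.1, *assume one of the following:*

(a) *the projection of every decreasing sequence has countable closure;*

(b) *each set $L_X(w)$, $w\in\mathcal L$, has nonempty interior in its closure.*

*Then there is $\bar w\in\mathcal L$ with $\pi\bar w\in L_X(w)$ for all $w\preceq\bar w$. In the nonparametric case, $\bar w$ is minimal up to indifference.*

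*Proof.* Take $v$ and $P$ from Theorem 4.1. In case (a), $P$ has an isolated point $\bar x$, which belongs to every dense subset of $P$. Choose $\bar w\preceq v$ with $\pi\bar w=\bar x$.

In case (b), let $\{O_n\}$ be a base of nonempty open sets of $P$. Apply Lemma 2.4(ii) to the lower sets $\{w\in\mathcal L\mid O_n\not\subset L_X(w)\}$ to obtain $v'\preceq v$. Some $O_n$ lies in $L_X(v')$, and hence in $L_X(w)$ for all $w\preceq v'$. Choose $\bar w\preceq v'$ with $\pi\bar w\in O_n$. $\square$

Condition (b) covers closed sets and arbitrary convex subsets of $\mathbb R^n$.

For minimality in both variables we use the Kuratowski–Ulam theorem [13, Theorem 8.41]. Let $Y$ be second countable, and let $R\subset Y\times Y$ have the *Baire property*, that is, differ from an open set by a meager set. The theorem states that comeager many vertical sections of $R$ have the Baire property, and that $R$ is comeager if and only if comeager many of these sections are comeager. The same holds for horizontal sections.

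**Theorem 4.3** (minimal point theorem under a category condition). *Let $X$ be complete, Hausdorff and regular, and let $Z$ be a second countable topological space. Assume* (B1), (A2) *and*

**(B3)** Category condition: *below every point of $\mathcal L$ there is $w$ such that the subspace $Y=L(w)$ of $X\times Z$ is nonmeager in itself and the restriction of $\preceq$ has the Baire property in $Y\times Y$.*

*Then $\mathcal L$ contains a point that is minimal up to indifference.*

*Proof.* Take $v$ and $P$ from Theorem 4.1, and let $\{O_n\}$ be a countable base of $P\times Z$. Apply Lemma 2.4(ii) to the lower sets $\{w\in\mathcal L\mid L(w)\cap O_n=\emptyset\}$. This gives $v_1\preceq v$ such that $L(w)$ is dense in $Q:=L(v_1)$ for every $w\in Q$.

Apply the lemma again, to the lower sets
$$\{w\in Q\mid L(w)\cap O_n\text{ is meager in }Q\},$$
and obtain $v_2\preceq v_1$. Then choose $v_3\preceq v_2$ as in (B3) and put $Y:=L(v_3)$.

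Since $Y$ is dense in $Q$, a subset of $Y$ is meager in $Y$ exactly when it is meager in $Q$. From now on, category refers to $Y$. By the choice of $v_2$,
$$Y\cap O_n\text{ is nonmeager}\ \Longrightarrow\ L(w)\cap O_n\text{ is nonmeager for all }w\in Y.$$
A nonmeager set with the Baire property contains, up to a meager set, some nonmeager $Y\cap O_n$. Consequently,
$$\text{each }L(w),\ w\in Y,\text{ meets every nonmeager subset of }Y\text{ with the Baire property.} \tag{4.2}$$

Let $R:=\{(w,u)\in Y\times Y\mid u\preceq w\}$. For comeager many $w$, the section $L(w)$ has the Baire property, and then $Y\setminus L(w)$ is meager by (4.2). Hence $R$ is comeager. Since $Y$ is nonmeager, there is $\bar w\in Y$ whose horizontal section
$$U:=\{u\in Y\mid\bar w\preceq u\}$$
is comeager. In particular, $U$ is nonmeager and has the Baire property.

For any $w\in Y$, (4.2) gives $u\in U\cap L(w)$, so $\bar w\preceq u\preceq w$. As $L(\bar w)\subset Y$, the proof is complete. $\square$

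**Corollary 4.4** ($G_\delta$ level sets). *Let $X$ be complete, Hausdorff and regular, let $Z$ be Polish, and assume* (B1) *and* (A2). *Suppose that, for every compact metrizable $P\subset X$, the level sets have $G_\delta$ traces on $P\times Z$, and the trace of $\preceq$ on $(P\times Z)^2$ is Borel, or merely analytic or coanalytic. Then $\mathcal L$ contains a point that is minimal up to indifference.*

*Proof.* For $v$ as in Theorem 4.1, the set $L(v)$ is a nonempty $G_\delta$ subset of $P\times Z$, and hence Polish. Analytic and coanalytic subsets of Polish spaces have the Baire property [13, Theorem 21.6]. Thus (B3) holds. $\square$

For partial orders, these results give minimal points without the domination condition of [1]. For preorders, "up to indifference" cannot be omitted; see [1, Example 3.4].

**Example 4.5** (completeness and regularity are needed in Corollary 4.4). In Example 3.5, transfinite recursion gives a strictly decreasing family $D=\{x_\alpha\mid\alpha<\omega_1\}\subset S$. Let $d$ be a compatible metric on $C$. The set $\Xi=D$ satisfies (B1) and (A2) and has no minimal point. Its order is $G_\delta$ in $D\times D$, because the complement is the reversed strict order. Taking $X=(D,d)$ shows that completeness is needed.

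Now take $X=C$, with $q(y,x):=d(y,x)+1$ if $y\notin D$ and $y\ne x$, and $q(y,x):=d(y,x)$ otherwise. This is a quasimetric, and it is Hausdorff since $d\le q$. A Cauchy sequence is eventually constant or eventually in $D$, and in either case it converges. The set $D$ is open and $q=d$ on it, so the order is $G_\delta$ in $X\times X$. All hypotheses of Corollary 4.4 other than regularity hold, yet its conclusion fails.

## 5. Optimal conditions on decreasing sequences

In this section $(X,d)$ is a complete metric space, the problem is nonparametric, and $\Xi=X$. Condition (A1) says that decreasing sequences are Cauchy [10, Lemma 3.8]. We determine how far the family of Cauchy sequences can be enlarged.

**Definition 5.1** (descent tests). A *descent test* is a family $\mathcal S$ of sequences in $X$ that is closed under taking subsequences and contains $\{y_k\}$ whenever $\{x_k\}\in\mathcal S$ and $d(x_k,y_k)\to0$.

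The test is *sufficient* for a class of preorders if the following holds for each preorder in the class and each starting point: whenever (A2) holds and all decreasing sequences with pairwise distinct terms belong to $\mathcal S$, the set $\mathcal L$ contains a point that is minimal up to indifference.

The Cauchy sequences form a descent test. So do the family $\mathcal S_{\rm c}$ of sequences with compact closure and the family $\mathcal S_{\rm cc}$ of sequences whose closure is both countable and compact.

**Theorem 5.2** (characterization of sufficient tests). *Let $\mathcal S$ be a descent test on a complete metric space.*

(i) *$\mathcal S$ is sufficient for all preorders if and only if $\mathcal S\subset\mathcal S_{\rm cc}$. This inclusion is already necessary for partial orders with $F_\sigma$ graph.*

(ii) *$\mathcal S$ is sufficient for preorders with Borel graph and $G_\delta$ level sets if and only if $\mathcal S\subset\mathcal S_{\rm c}$. This inclusion is already necessary for partial orders with closed graph.*

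*Proof.* A decreasing sequence either has finite range or has a subsequence with pairwise distinct terms and the same range. So if the test is passed and $\mathcal S\subset\mathcal S_{\rm c}$, all decreasing sequences have compact closure, which gives (B1). If $\mathcal S\subset\mathcal S_{\rm cc}$, these closures are also countable. Sufficiency follows from Corollaries 4.2(a) and 4.4.

Suppose that $\mathcal S\not\subset\mathcal S_{\rm c}$. By completeness, some member of $\mathcal S$ is not totally bounded, so $\mathcal S$ contains a separated sequence $\{y_k\}$. Put $y_n\preceq y_m$ for $n\ge m$, extend this order to $X$ by equality, and start at $y_1$. The graph is closed, the test is passed, and (A2) holds because decreasing Cauchy sequences are eventually constant. But $\mathcal L$ has no minimal point.

Suppose finally that $\mathcal S\subset\mathcal S_{\rm c}$ but some $\{x_k\}\in\mathcal S$ has uncountable closure. Its set of cluster points is compact and uncountable, so it contains a Cantor set $C$. For any sequence $\{y_j\}\subset C$ there are $k_1<k_2<\cdots$ with $d(x_{k_j},y_j)<1/j$. Hence
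$$\text{every sequence in }C\text{ belongs to }\mathcal S. \tag{5.1}$$
Transfer the order of Example 3.5 to $C$ by a homeomorphism and extend it by equality. This shows that $\mathcal S$ is not sufficient for partial orders with $F_\sigma$ graph. $\square$

Whether the Borel assumption in (ii) can be removed depends on the following statement.

**(T)** The space $\mathbb N^{\mathbb N}$ is the union of a family of meager $F_\sigma$ sets that is linearly ordered by inclusion.

**Theorem 5.3** ($G_\delta$ level sets with arbitrary graph). *Let $\mathcal S$ be a descent test on a complete metric space. Consider the class of all preorders with $G_\delta$ level sets, or the class of all such partial orders.*

(i) *If* (T) *holds, then $\mathcal S$ is sufficient exactly when $\mathcal S\subset\mathcal S_{\rm cc}$.*

(ii) *If* (T) *fails, then $\mathcal S$ is sufficient exactly when $\mathcal S\subset\mathcal S_{\rm c}$.*

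(iii) *If ZFC is consistent, then* (T) *is independent of ZFC.*

*Proof.* In (T), one may replace $\mathbb N^{\mathbb N}$ by any nonempty Polish space $P$ without isolated points. Indeed, delete from $P$ a countable dense set and the boundaries of the members of a countable base. What remains is a dense $G_\delta$ set $N$ that is zero-dimensional and whose compact subsets have empty interior. By the Alexandrov–Urysohn theorem [13, Theorem 7.7], $N$ is homeomorphic to $\mathbb N^{\mathbb N}$. The maps $F\mapsto F\cap N$ and $F\mapsto F\cup(P\setminus N)$ transfer covering chains of meager $F_\sigma$ sets in the two directions.

(i) By Theorem 5.2 and its proof, it is enough to construct a counterexample on a Cantor set $C$ satisfying (5.1). Cover $C$ by a chain of meager $F_\sigma$ sets and pass to a well-ordered cofinal subchain $\{F_\alpha\}$. Let $\rho(x)$ be the least $\alpha$ with $x\in F_\alpha$. Put $x\preceq y$ if $x=y$, or if $x,y\in C$ and $\rho(x)>\rho(y)$.

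This is a partial order. For $y\in C$, the level set $L(y)=\{y\}\cup(C\setminus F_{\rho(y)})$ is $G_\delta$ in $X$, and the other level sets are singletons. By Baire's theorem, every countable subset of $C$ has a strict lower bound. Thus (A2) holds, and no point of $C$ lies above a minimal point.

(ii) Necessity follows from Theorem 5.2(ii). For sufficiency, (B1) holds as before, so we may take $v$ and $P$ from Theorem 4.1. Each $L(w)$ with $w\preceq v$ is a dense $G_\delta$ subset of $P$. If $P$ has an isolated point, that point belongs to all these sets and is minimal up to indifference.

Otherwise, let $H\subset L(v)$ be a nonempty chain. The sets $P\setminus L(h)$, $h\in H$, form a chain of meager $F_\sigma$ subsets of $P$. They do not cover $P$, so $H$ has a lower bound in $L(v)$. Zorn's lemma gives the required point.

(iii) The continuum hypothesis implies (T): use the initial segments of a well-ordering of type $\omega_1$.

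In the Cohen model there is a nonmeager set $A\subset\mathbb N^{\mathbb N}$ of size $\aleph_1$, while no $\aleph_1$ meager sets cover the space [5, Section 11.3]. We argue in the manner of Freiling [9]. Suppose a chain witnesses (T) in this model, and choose a member $F_a\ni a$ for each $a\in A$. Take $x\notin\bigcup_aF_a$ and a member $F\ni x$. Then $F$ is contained in no $F_a$, so it contains all of them. Hence $A\subset F$, a contradiction. $\square$

In particular, the following assertion is equivalent to the failure of (T): *if a partial order on $[0,1]$ has $G_\delta$ level sets and all its decreasing sequences are bounded below, then every point lies above a minimal point.*

## 6. A set-valued variational principle with nonclosed variable ordering

In [1, Theorem 4.2], the ordering sets are closed, the perturbation is a positive multiple of $q$, and the limiting assumption supplies minimal values of the mapping. Versions for vector-valued mappings are obtained in [2] by scalarization. Corollary 4.4 allows $G_\delta$ ordering sets and degenerate perturbations, and it does not presuppose minimal values.

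Let $X$ be complete, Hausdorff and regular, let $Z$ be a separable Banach space, and let $\xi\in Z$. Suppose that $F:X\rightrightarrows Z$ has $G_\delta$ graph and $K:Z\rightrightarrows Z$ has Borel graph. Let $p$ be a quasimetric on $X$ such that $x_k\to x$ implies $p(x_k,x)\to0$. On $\Xi:=\operatorname{gph}F$ define
$$(u,v)\preceq(x,z)\iff z-v-p(x,u)\xi\in K[z]. \tag{6.1}$$

**Theorem 6.1** (variational principle with $G_\delta$ ordering sets). *In this setting, fix $(x_0,z_0)\in\operatorname{gph}F$ and assume:*

**(E1)** *Each $K[z]$ is a $G_\delta$ set with $0\in K[z]$ and $K[z]+\mathbb R_+\xi\subset K[z]$. It contains $y$ whenever it contains $y+t\xi$ for all $t>0$.*

**(E2)** *If $z-v\in K[z]$, then $K[v]+K[z]\subset K[z]$.*

**(E3)** *If $(x_k,z_k)\in\operatorname{gph}F$, $x_k\to x$ and $z_k-z_{k+1}\in K[z_k]$ for all $k$, then some $z\in F(x)$ satisfies $z_k-z\in K[z_k]$ for all $k$.*

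**(E4)** *No sequence that starts at $(x_0,z_0)$ and decreases under* (6.1) *is $q$-separated.*

*Then there is $(\bar x,\bar z)\in\operatorname{gph}F$ with $z_0-\bar z-p(x_0,\bar x)\xi\in K[z_0]$ such that, for all $(x,z)\in\operatorname{gph}F$,*
$$\bar z-z-p(\bar x,x)\xi\in K[\bar z]\ \Longrightarrow\ z-\bar z-p(x,\bar x)\xi\in K[z].$$

*Proof.* We check the hypotheses of Corollary 4.4. The arguments for transitivity and (A2) follow [1].

Reflexivity is clear. If $(x'',z'')\preceq(x',z')\preceq(x,z)$, then $z-z'\in K[z]$ by (E1). The triangle inequality and (E2) give
$$z-z''-p(x,x'')\xi\in K[z]+K[z']+\mathbb R_+\xi\subset K[z].$$
Thus (6.1) is a preorder, and (E4) gives (B1).

Let $\{(x_k,z_k)\}$ be decreasing and Cauchy, let $x_k\to x$, and take $z$ from (E3). For $n>k$,
$$z_k-z-p(x_k,x_n)\xi\in K[z_k]+K[z_n]\subset K[z_k].$$
Given $t>0$, we have $p(x_k,x)-t\le p(x_k,x_n)$ for large $n$, so $z_k-z-p(x_k,x)\xi+t\xi\in K[z_k]$. By (E1), $(x,z)\preceq(x_k,z_k)$. This proves (A2).

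Fix a compact metrizable $P\subset X$. By the triangle inequality, $p$ is upper semicontinuous in its first variable and lower semicontinuous in its second. By (E1), a point $(u,v)\in\operatorname{gph}F$ belongs to $L(x,z)$ exactly when
$$p(x,u)\le r\quad\text{or}\quad z-v-r\xi\in K[z]\qquad\text{for every rational }r.$$
Hence the level sets have $G_\delta$ traces on $P\times Z$.

Finally, the subset $\{p>r\}$ of $P\times P$ is the union of the sets
$$\{x\in P\mid p(x,u)\ge s\text{ for all }u\in O\}\times O,$$
where $s>r$ is rational and $O$ runs through a countable base of $P$. The first factors are closed, so $p$ is Borel on $P\times P$. Therefore (6.1) has a Borel trace on $(P\times Z)^2$, and Corollary 4.4 applies. $\square$

**Remark 6.2** (two cases of Theorem 6.1).

(i) If $X$ is metric and $\operatorname{dom}F$ is totally bounded, then (E4) is automatic. The choice $p=0$ gives an existence theorem for the unperturbed problem.

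(ii) Let $p=\gamma q$ with $\gamma>0$. As in [1], suppose that $F(X)\subset M+\Theta$ for a bounded set $M$ and a cone $\Theta$, and that $\xi\notin\operatorname{cl}(-\Theta-\operatorname{cone}K[z_0])$. Along a decreasing sequence starting at $(x_0,z_0)$, the sums $s_n:=\sum_{k<n}p(x_k,x_{k+1})$ satisfy, by (E2),
$$s_n\xi\in z_0-M-\Theta-K[z_0].$$
Dividing by $s_n$ shows that they are bounded, which gives (E4). Applied to a sequence that eventually alternates between two indifferent pairs, this also shows that such pairs have the same first coordinate. If the relation $z-v\in K[z]$ is antisymmetric, we obtain the usual strict conclusion
$$\bar z-z-\gamma q(\bar x,x)\xi\notin K[\bar z]\quad\text{for all }(x,z)\in\operatorname{gph}F\setminus\{(\bar x,\bar z)\}.$$

## 7. Concluding remarks

Theorem 3.1 strengthens the main theorem of [1] with no added restriction on the space, the parameters or the preorder. The later results use more structure. In particular, Theorem 6.1 needs regularity, separability and descriptive assumptions that are absent from [1, Theorem 4.2], so it complements that theorem and does not contain it. The characterizations in Section 5 are proved for nonparametric problems in complete metric spaces. We leave open the corresponding characterization for quasimetric spaces, where Example 4.5 shows that separation properties must play a role.
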